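# Kernel Specification Testing With Arbitrary Stationary Errors: Exact Power Envelope and Optimal Bandwidth

Claude

*Autonomous unpublished manuscript*

We determine the best asymptotic minimax power for testing a regression model that is linear in its parameters when the errors form a stationary ergodic process of unknown law, and we find a bandwidth that delivers it. The regressors are independent of the errors and have uniform marginals. The alternatives lie in a known Sobolev ball of smoothness $s>d/2$. The errors need not mix, and need a finite variance only if parameters are estimated. The answer depends on them through the Fisher information $J$ of one error given all past and future errors. For geometrically mixing regressors with mildly smooth bivariate densities, a single kernel test with a closed-form bandwidth keeps its asymptotic level and attains the minimax power known for independent Gaussian errors of variance $1/J$. For independent regressors and every ergodic law with $J<\infty$, no test does better if its level survives vanishing perturbations of the errors. This proviso cannot be dropped. For Gaussian errors, a simple null hypothesis and independent regressors, we also find the required sample size up to a constant when $J=\infty$. The detection rate can then be faster than $n^{-1/2}$.

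KEY WORDS: Bandwidth choice; Ergodic errors; Fisher information; Minimax testing; Power function; Size function.

## 1. INTRODUCTION

Suppose that we observe
$$Y_i=m(X_i)+e_i,\qquad i=1,\dots,n,\tag{1}$$
where $\{X_i\}$ and $\{e_i\}$ are stationary time series, independent of each other, and each $X_i$ is uniform on the torus $\mathbb T=[0,1)^d$. The law of the errors is unknown. They need not be centered, so they absorb any intercept.

Gao and Gijbels (2008) argued that the bandwidth of a kernel specification test should maximize power subject to control of size. They treated the statistic of Zheng (1996) with independent and identically distributed (iid) errors, and named stationary errors as a problem for future work. For such errors we ask how much power is available to any test, and whether a kernel test can reach it without knowing the error law.

For iid errors, optimal detection rates were studied by Horowitz and Spokoiny (2001) and Guerre and Lavergne (2002). The exact minimax power is due to Ermakov (1990) in Gaussian white noise; see also Ingster and Suslina (2003). Closest to our work, Ingster and Sapatinas (2009) obtained it for iid uniform regressors and iid Gaussian errors. Kernel tests with dependent errors have been analyzed under specific structures, such as long-range dependence (Gao, Wang, and Yin 2013) and weak dependence (Zhou 2014). We know of no exact power bound for general dependent errors.

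In estimation, it is well known that the error law can be exploited. Adaptive estimators of finite-dimensional parameters were developed by Stone (1975) and Bickel (1982), and for time series by Steigerwald (1992) and Drost, Klaassen, and Werker (1997). Xiao, Linton, Carroll, and Mammen (2003) and Linton and Mammen (2008) improved nonparametric estimators by filtering autocorrelated errors.

Testing raises a different difficulty. At the detection boundary the signal carries an amount of information that tends to infinity, and this must be shown to cancel to a bounded amount. Finite Fisher information controls only the leading term of the log-likelihood, and the remainder may diverge. Indeed, the natural efficiency bound is false when the error law is known exactly (Proposition 1).

To state our results, let $H_\omega(x)=\cos(2\pi\omega^\top x)+\sin(2\pi\omega^\top x)$ for $\omega\in\mathbb Z^d$. These functions form an orthonormal basis. Write $\Delta_\omega=\int\Delta H_\omega$, and let $\|\cdot\|$ be the $L_2$ norm. Let $\dot m:\mathbb T\to\mathbb R^p$ be known and bounded, with orthonormal components of integral zero. We allow $p=0$. The hypotheses are
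$$\mathcal H_0:\ m=\theta^\top\dot m\qquad\text{versus}\qquad\mathcal H_1:\ m=\theta^\top\dot m+\Delta,\quad\Delta\in\mathcal A_n(\rho),$$
where $\theta$ is unknown and, for known $s>d/2$ and $L>0$,
$$\mathcal A_n(\rho)=\Big\{\Delta:\ \Delta_0=0,\ \ \sum_\omega|\omega|^{2s}\Delta_\omega^2\le L^2,\ \ \Big|\int\Delta\dot m\Big|\le n^{-1/2},\ \ \|\Delta\|\ge\rho\Big\}.$$
The third condition makes $\theta^\top\dot m$ the projection of $m$ on the null model, up to parametric accuracy.

Fix a level $\alpha<1/2$ and a target power $\beta\in(\alpha,1)$. Let $\Phi$ be the standard normal distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$, $A=z_\alpha+\Phi^{-1}(\beta)$, and $I_k=\int_{\mathbb R^d}(1-|t|^{2s})_+^k\,dt$. Define
$$h(J)=\Big(\frac{dA\sqrt{2I_2}}{4sL^2\,nJ}\Big)^{2/(4s+d)},\qquad\rho(J)=L\,(1+4s/d)^{1/2}\,h(J)^s.\tag{2}$$
Let $J$ be the Fisher information of $e_0$ given all the other errors. Under mixing conditions on the regressors only, we show that a kernel test with bandwidth $h(\widehat J)$ has asymptotic power at least $\beta$ throughout $\mathcal A_n(\rho(J))$. For iid regressors, we show that $\beta$ cannot be exceeded by any test whose level is stable under vanishing perturbations of the errors. Both statements hold at every stationary ergodic error law with $J<\infty$, the first requiring a finite variance if $p\ge1$.

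Section 2 constructs the test and studies its size and power. Section 3 gives the power envelope. Section 4 contains examples, and Section 5 concludes. Assumptions and proofs are in the Appendix.

## 2. KERNEL TESTING WITH ESTIMATED SCORES

Let $\mathcal C$ be the class of bounded $C^1$ functions, with bounded gradient, of finitely many coordinates of $e=(e_j)_{j\in\mathbb Z}$. Write $\partial_0$ for the derivative in $e_0$. In analogy with the variational definition of Huber (1981), put
$$J=\sup_{\psi\in\mathcal C}E\{2\,\partial_0\psi(e)-\psi(e)^2\}.\tag{3}$$
Small multiples of $\arctan e_0$ show that $J>0$. If $J<\infty$, the Riesz theorem gives a score $\psi^*$ in the $L_2$ closure of $\mathcal C$ such that
$$E\,\partial_0\psi=E\,\psi\psi^*\quad(\psi\in\mathcal C),\qquad E\psi^{*2}=J.\tag{4}$$

We estimate $\psi^*$ by penalized score matching (Cox 1985; Hyvärinen 2005). List all functions $\cos(\sum t_je_j)$ and $\sin(\sum t_je_j)$, with $t$ rational and finitely supported, as $u_1,u_2,\dots$. Allowing repetitions, arrange that $u_k$ involves only $|j|\le k$ and has $\sum|t_j|\le k$.

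Let $\widehat\theta$ be the least squares estimator, $\widehat e_i=Y_i-\widehat\theta^\top\dot m(X_i)$, and $q=\lceil\log n\rceil$. For $q<i\le n-q$, let $\widehat{\mathbf u}_i$ be $(u_1,\dots,u_q)^\top$ evaluated at $(\widehat e_{i+j})_j$, and let $\partial\widehat{\mathbf u}_i$ be its derivative in $\widehat e_i$. Summing over these $i$, set
$$\widehat G=\frac1n\sum\widehat{\mathbf u}_i\widehat{\mathbf u}_i^\top,\quad\widehat g=\frac1n\sum\partial\widehat{\mathbf u}_i,\quad\widehat b=(\widehat G+q^{-1}I)^{-1}\widehat g,\quad\widehat a_i=\widehat b^\top\widehat{\mathbf u}_i,\quad\widehat J=q^{-1}+\widehat g^\top\widehat b.$$

Our statistic has Zheng's form, with the scores $\widehat a_i$ in place of residuals and with Ermakov's weights $k_\omega(h)=(1-|h\omega|^{2s})_+$:
$$T_n(h)=\frac{\sum_{i\ne j}\widehat a_i\widehat a_jK_h(X_i-X_j)}{\sqrt2\,n\widehat J\,\|K_h\|},\qquad K_h(x)=\sum_{\omega\ne0}k_\omega(h)\cos(2\pi\omega^\top x).$$
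The bandwidth is $\widehat h=h(\widehat J)$.

The scores are tuned to small, rapidly varying departures. Other departures are caught by a screening step. With $B_n=n^{1/(8s+2d)}$, let
$$S_n=\sum_{0<|\omega|\le B_n}\Big\{\frac1n\sum_{i=1}^n\arctan(\widehat e_i)H_\omega(X_i)\Big\}^2.$$
Put $T_n^*=T_n(\widehat h)$ if $S_n\le B_n^d\log n/n$, and $T_n^*=+\infty$ otherwise. The test rejects when $T_n^*>z_\alpha$.

Write $\varrho_n=n^{-2s/(4s+d)}$. A *vanishing perturbation* of the errors replaces $e_i$ by $e_i+v_{ni}$, where $v_{n1},\dots,v_{nn}$ are iid, independent of $(X,e)$, and bounded by a constant times $\varrho_n$.

**Theorem 1.** *Suppose that Assumptions A.1 and A.2 hold.*

*(a) Under $\mathcal H_0$, $\limsup P(T_n^*>z_\alpha)\le\alpha$. Here the error law may be nonstationary and may change with $n$.*

*(b) Let the errors be stationary and ergodic with $J<\infty$. Under $\mathcal H_0$, with or without a vanishing perturbation, $\widehat J\to J$ in probability and $T_n^*\Rightarrow N(0,1)$. For every $t$,*
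$$\limsup_{n\to\infty}\ \sup_{\theta,\ \Delta\in\mathcal A_n(\rho(J))}P(T_n^*\le t)\le\Phi(t-A).$$
*In particular, the minimum power over $\mathcal A_n(\rho(J))$ is at least $\beta-o(1)$.*

*(c) Let the errors be stationary and ergodic with $J=\infty$. For every $c>0$, the power tends to one uniformly over $\theta$ and $\Delta\in\mathcal A_n(c\varrho_n)$.*

## 3. POWER ENVELOPE AND BANDWIDTH CHOICE

The proof of Theorem 1 gives a guaranteed drift proportional to $nJh^{d/2}(\rho^2-L^2h^{2s})$. At $\rho=\rho(J)$ this is maximized by $h(J)$. Our main result is that no other bandwidth, kernel or type of test achieves more.

Call tests $\chi_n$ *stable* at an error law if $\limsup E\chi_n\le\alpha$ under $\mathcal H_0$ for every vanishing perturbation of that law. Stable tests may depend on the law. Any test whose asymptotic level is $\alpha$ uniformly over stationary ergodic errors is stable. So is our test, under Assumption A.2.

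**Theorem 2.** *Let the $X_i$ be iid, and let the errors be any stationary ergodic process with $J<\infty$. Every sequence of tests that is stable at this error law satisfies*
$$\limsup_{n\to\infty}\ \inf_{\theta,\ \Delta\in\mathcal A_n(\rho(J))}E\chi_n\le\beta.$$

For iid regressors, Theorems 1 and 2 show that one test is exactly asymptotically minimax at all these error laws simultaneously, subject to Assumption A.2. Its guarantee also holds for the dependent regressors of Assumption A.1, so it is minimax over that class of designs as well.

The proof has two ingredients. The first is a smooth random alternative that is stationary and whose distribution of values is nonrandom. The responses then have exactly the same joint law as under a perturbed null hypothesis. The second is an inequality (Lemma A.5) that bounds the second moment of the likelihood ratio through first derivatives only. It requires no factorization of the error density. It plays the role that hypercontractivity plays in the hidden matching bound of Gavinsky, Kempe, Kerenidis, Raz, and de Wolf (2008), which suggested our approach.

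The same argument gives a finite-sample bound without stationarity.

**Theorem 3.** *Let $p=0$, let the $X_i$ be iid, and let $(e_1,\dots,e_n)$ have any density $f_e$ with $\mathcal J=4\int|\nabla\sqrt{f_e}|^2<\infty$. There are $C$ and $\rho_0$, depending only on $(s,d,L)$, such that for $\rho\le\rho_0$ every test $\chi$ satisfies*
$$\inf_{\Delta\in\mathcal A_n(\rho)}E\chi\le\alpha'+C\big(\rho^{2+d/(2s)}\mathcal J\big)^{1/4}+C\rho^{d/s}.$$
*Here $\alpha'$ is the supremum of $E\chi$ under $\mathcal H_0$ with errors $e_i+v_i$, where the $v_i$ are iid, independent of $(X,e)$, and bounded by $C\rho$.*

Stability cannot be omitted from Theorem 2, even for iid errors.

**Proposition 1.** *Let $p=0$, let the $X_i$ be iid, and let the errors be iid Beta$(a,a)$ with $2<a<2+d/(2s)$. Then $J<\infty$. Yet a test of size zero under this law has power tending to one on $\mathcal A_n(\rho_n)$ whenever $n^{1/a}\rho_n\to\infty$, although $n^{-1/a}$ is polynomially smaller than $\varrho_n$.*

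When $J=\infty$, Theorem 1(c) shows that the rate $\varrho_n$ can be beaten. For Gaussian errors we can say by how much. Let $\Sigma_n$ be the covariance matrix of $(e_1,\dots,e_n)$, and put
$$D_n=\operatorname{tr}\{\rho^2(\rho^2I+\Sigma_n)^{-1}\},\qquad n^*=\min\{n:\ \min(n,D_n^2)\ge(L/\rho)^{d/s}\}.$$

**Theorem 4.** *Let $p=0$, let the $X_i$ be iid, and let the errors be any centered stationary Gaussian process. Consider tests that have level $\alpha$ under every error law. There are $c,C,\rho_0>0$, depending only on $(s,d,L,\alpha,\beta)$, such that the following hold for $\rho\le\rho_0$.*

*(a) If $n\le cn^*$, no such test has power at least $\beta$ throughout $\mathcal A_n(\rho)$.*

*(b) If $n\ge Cn^*$, a kernel test constructed from $\rho$ and $\Sigma_n$ does.*

## 4. EXAMPLES

*Example 1 (finite variance).* Let $\sigma^2=\operatorname{var}(e_0)$. Truncations of $(e_0-Ee_0)/\sigma^2$ in (3) give $\sigma^2J\ge1$. Equality forces $\psi^*=(e_0-Ee_0)/\sigma^2$. Then (4) is Stein's identity, and $e_0$ is normal and independent of the other errors.

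So iid Gaussian errors are the unique least favorable ergodic law with a given mean and variance. Relative to them, the required sample size is divided by $\sigma^2J$. At a given $n$, the bandwidth (2) is multiplied by $(\sigma^2J)^{-2/(4s+d)}$.

*Example 2 (autoregressive errors).* Let $e_i=\vartheta e_{i-1}+\epsilon_i$ with $|\vartheta|<1$. Suppose that the iid innovations have finite variance, score $\psi_\epsilon$, and information $J_\epsilon$. Then
$$\psi^*=\psi_\epsilon(\epsilon_0)-\vartheta\psi_\epsilon(\epsilon_1),\qquad J=(1+\vartheta^2)J_\epsilon.$$
The efficient score uses the next innovation as well as the current one. For $\vartheta=.9$, the factor $\sigma^2J$ is about 9.5 with Gaussian innovations and 19 with Laplace innovations.

*Example 3 (spectral zeros).* Let the errors be Gaussian with $\operatorname{cov}(e_0,e_k)=(2\pi)^{-1}\int_{-\pi}^\pi e^{\mathrm ik\lambda}f(\lambda)\,d\lambda$. Kolmogorov's interpolation formula gives $J=(2\pi)^{-1}\int1/f$. It also gives $D_n\le n(2\pi)^{-1}\int\rho^2/(\rho^2+f)$.

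Suppose that $f(\lambda)\asymp|\lambda|^{2a}$ with $a>1/2$. Then $J=\infty$ and $D_n\le Cn\rho^{1/a}$. Conversely, take $\lfloor n/\ell\rfloor$ disjoint translates of a smooth bump sequence of length $\ell=\lceil\rho^{-1/a}\rceil$. For $v$ in their span and an integer $k\ge a$, the $k$th differences of $v$ have norm at most $C\ell^{-k}|v|$. Hölder's inequality in the frequency domain gives $v^\top\Sigma_nv\le C\rho^2|v|^2$, so $D_n\ge c\lfloor n/\ell\rfloor$.

In the setting of Theorem 4, the detection rate is therefore
$$\max\{n^{-2sa/(2s+ad)},\ n^{-s/d}\}.$$
For differenced white noise ($a=1$) it equals $n^{-2s/(2s+d)}$, which is faster than $n^{-1/2}$.

## 5. CONCLUSION

In model (1), the two-sided Fisher information of the errors, when finite, determines the power envelope of stable tests and a bandwidth that attains it. No model for the errors is needed.

The results have limits. The regressors have uniform marginals and are strictly exogenous. This excludes lagged responses, which Gao and Gijbels (2008) allowed. The pair $(s,L)$ is taken as known; even in white noise, an unknown $L$ has a cost (Ji and Nussbaum 2017). The power guarantee in Theorem 1 is uniform in the alternative but pointwise in the error law. We have not studied the finite-sample behavior of the estimated scores.

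## APPENDIX: ASSUMPTIONS AND PROOFS

### A.1 Assumptions

*Assumption A.1.* The process $\{X_i\}$ is strictly stationary, has uniform marginals, is independent of the errors, and is absolutely regular with geometrically decaying coefficients. For $l\ne0$, the pair $(X_0,X_l)$ has a density $\pi_l$. For some $\gamma\in(0,1/2)$, its Fourier coefficients satisfy
$$\sup_{l\ne0}\sum_{\omega,\omega'}(1+|\omega|+|\omega'|)^{2\gamma}|\widehat\pi_l(\omega,\omega')|^2<\infty.$$

*Assumption A.2.* If $p\ge1$, then $\sup_{n,i}Ee_i^2<\infty$.

Given $e$, the sum $\sum\dot m(X_i)e_i$ has mean zero and variance $O(\sum e_i^2)$. The functions in $\mathcal A_n(0)$ are uniformly bounded because $s>d/2$. Hence $\widehat\theta-\theta=O_P(n^{-1/2})$ uniformly over $\theta$ and $\mathcal A_n(0)$. This is the only use of Assumption A.2.

### A.2 Technical Lemmas

The positive constants $c$ and $C$ may change from line to line. We write $\tilde O(x)$ for $O_P(x\log^Cn)$, uniformly in $\theta$ and $\Delta$.

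Let $\mathbf u_i,G,g,b,a_i,J_n$ be the quantities of Section 2 computed from $e$ instead of $\widehat e$, and put $h_n=h(J_n)$. Always
$$q^{-1}\le J_n\le q^4+1,\qquad|b|^2\le qJ_n,\qquad n^{-1}\sum a_i^2=b^\top Gb\le g^\top b.$$
Moreover, $G,g,b,J_n$ and $\log h_n$ are Lipschitz in $e$ for the distance $n^{-1}\sum|e_i-e_i'|$, with a constant that is a power of $\log n$.

Let $\Omega=\{\omega:0<|\omega|\le2/h_n\}$, $N=|\Omega|$, $H(x)=(H_\omega(x))_{\omega\in\Omega}$, and $W=\operatorname{diag}(k_\omega(h_n))$. Then $|H(x)|^2=N\asymp\|K_{h_n}\|^2$ and $K_{h_n}(x-y)=H(x)^\top WH(y)$. Because $s>d/2$,
$$n^c\le N\le n^{2/3-c}.\tag{A.1}$$

Put $\bar q=\lceil\log^2n\rceil$. If vectors $U_i$ depend only on $\{X_j:|j-i|\le\bar q\}$ and are bounded by a power of $n$, mixing gives
$$E\Big|\sum(U_i-EU_i)\Big|^2\le C\bar q\sum E|U_i|^2+n^{-2}.\tag{A.2}$$

**Lemma A.1.** *For stationary ergodic errors, $J_n\to J$ in probability. If $J<\infty$, then also $b^\top Gb\to J$ in probability.*

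*Proof.* Each $\psi\in\mathcal C$ is, together with its gradient, a bounded pointwise limit of finite combinations of the $u_k$. To see this, cut $\psi$ off, periodize, and take Fejér means. Since
$$g^\top b=\max_x\{2x^\top g-x^\top Gx-|x|^2/q\},$$
the ergodic theorem gives $\liminf g^\top b\ge J$ almost surely.

Let $J<\infty$. Each $a_i$ belongs to $\mathcal C$, and $\sum_i\partial a_i/\partial e_i=ng^\top b+O(\log^Cn)$. By (4) and the Cauchy–Schwarz inequality,
$$Eg^\top b\le(J\,Eb^\top Gb)^{1/2}+o(1).$$
As $b^\top Gb\le g^\top b$, we get $\limsup Eg^\top b\le J$, so $g^\top b\to J$ in $L_1$. The display then gives $\liminf Eb^\top Gb\ge J$. Hence $g^\top b-b^\top Gb\to0$ in $L_1$. ∎

**Lemma A.2.** *Let $Z_n$ be $T_n(h_n)$ computed from $e$. For nonrandom error vectors with $b^\top Gb/J_n\to\sigma^2\in[0,1]$, we have $Z_n\Rightarrow N(0,\sigma^4)$.*

*Proof.* Replace $a_i$ by $a_i/\sqrt{J_n}$, so that $|a_i|\le q$ and $n^{-1}\sum a_i^2\to\sigma^2$. Write $K_{ij}=K_{h_n}(X_i-X_j)$. Terms of order $o_P(n\sqrt N)$ are negligible.

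For $i\ne j$, Assumption A.1 gives $|EK_{ij}|\le C(\sum_\Omega|\omega|^{-2\gamma})^{1/2}\le CN^{1/2-\gamma/d}$. By (A.2), pairs with $|i-j|\le\bar q$ contribute $\tilde O(nN^{1/2-\gamma/d}+\sqrt nN)$, which is negligible.

Call the remaining pairs far. For two far pairs, $EK_{ij}K_{kl}$ is smaller than any power of $1/n$ if one index is more than $\bar q$ away from the other three. This follows from mixing and $\int K_{h_n}=0$. Given $(i,j)$, only $O(\bar q^2)$ pairs $(k,l)$ are left, and for these $|EK_{ij}K_{kl}|\le CN$. Thus any set $\mathcal P$ of far pairs contributes $\tilde O(\sqrt{N|\mathcal P|})$.

Divide time into blocks of length $\ell=\lceil\exp\sqrt{\log n}\,\rceil$, separated by gaps of length $\bar q$. There are $O(n^2\bar q/\ell+n\ell)$ pairs that do not join two different blocks, so we may discard them. By the coupling of Berbee (1979), we may take the blocks to be independent.

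What remains is $2\sum_{k<k'}W_{kk'}$, where $W_{kk'}=U_k^\top WU_{k'}$ and $U_k$ is the sum of $a_iH(X_i)$ over block $k$. The covariance of $U_k$ is
$$C_k=\Big(\sum_{\text{block }k}a_i^2\Big)I+E_k,\qquad\|E_k\|_F\le n^{o(1)},$$
because the $\pi_l$ are bounded in $L_2$. The variance of the sum is therefore
$$2\sum_{k\ne k'}\operatorname{tr}(WC_kWC_{k'})=2n^2\sigma^4\|K_{h_n}\|^2+o(n^2N).$$
This settles the case $\sigma=0$.

For $\sigma>0$ we apply de Jong (1987, prop. 3.2). A degenerate sum of this form is asymptotically normal if the sums of $EW_{kl}^4$, of $EW_{kl}^2W_{kl'}^2$, and of $EW_{kl}W_{lk'}W_{k'l'}W_{l'k}$ over distinct indices are of smaller order than the squared variance. Here $EW_{kl}^4\le n^{o(1)}N^3$, so the first two sums are at most $n^{3+o(1)}N^3$. Each term of the third sum is a trace of size at most $n^{o(1)}N$. By (A.1), all three sums are $o(n^4N^2)$. ∎

Let $\Pi$ be the projection on the frequencies $0<|\omega|\le B_n$, and write $\delta=\|\Delta\|$.

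**Lemma A.3.** *Suppose that for some $c>0$,*
$$\|\Delta\|_\infty\le n^{-c},\qquad\|\Pi\Delta\|\le n^{-c}\delta.\tag{A.3}$$
*Then for some $c'>0$, uniformly,*
$$T_n(\widehat h)=Z_n+\mu_n+O_P\{n^{-c'}(1+n\delta^2/\sqrt N)\},\qquad\mu_n=\frac{n(g^\top b)^2\sum_\omega k_\omega(h_n)\Delta_\omega^2}{\sqrt2\,J_n\|K_{h_n}\|}.$$

*Proof.* Expectations are conditional on $e$, and their bounds are uniform in $e$. Put $\delta_+=\delta+n^{-1/2}$. Since $n^{-1}\sum|\widehat e_i-e_i|=\tilde O(\delta_+)$, each of $\widehat b-b$, $\widehat J-J_n$ and $\widehat h/h_n-1$ is $\tilde O(\delta_+)$.

Let $S=\sum\widehat a_iH(X_i)$, $S_0=\sum a_iH(X_i)$, and $\Delta_\Omega=(\Delta_\omega)_{\omega\in\Omega}$. We claim that
$$S=S_0+n(g^\top b)\Delta_\Omega+M+R,\qquad|R|=\tilde O(\sqrt{nN}\,\delta_+).\tag{A.4}$$
Here $M$ is a combination of $O(\log^Cn)$ unit vectors that depend only on $e$ and $\Delta$, with random coefficients of size $\tilde O(n^{1-c}\delta+\sqrt n)$.

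Fix a coordinate $k\le q$ of $\mathbf u_i$. Let $d_i$ be its change when $e_j$ is replaced by $e_j+\Delta(X_j)$ for all $j$. By (A.2), $\sum d_iH(X_i)$ differs from its mean by $\tilde O(\sqrt{nN}\delta_+)$. The mean consists of Fourier coefficients of $\sum_iE(d_i\mid X_i=\cdot)$.

Let $P_l\Delta(x)=E\{\Delta(X_l)\mid X_0=x\}$. Assumption A.1 gives $\|P_l\Delta\|\le\|\Pi\Delta\|+CB_n^{-\gamma}\delta$ for $l\ne0$. By Taylor's formula and Bessel's inequality, the mean therefore differs from $ng_k\Delta_\Omega$ by a vector of norm
$$\tilde O\Big(n\max_{l\ne0}\|P_l\Delta\|+n\|\Delta\|_\infty\delta\Big)=\tilde O(n^{1-c}\delta).$$

Estimation of $\theta$ changes the same coordinate by a further $(\theta-\widehat\theta)^\top y_i+y_i'$. Here $y_i$ is a function of $e$ and $X_{i-q},\dots,X_{i+q}$ bounded by a power of $\log n$, and $\sum|y_i'|=\tilde O(\sqrt n\delta_+)$. The terms $y_i'$ go into $R$. For each component of $y_i$, the sum $\sum y_iH(X_i)$ has a mean of norm $\tilde O(n)$, by Bessel's inequality, and fluctuation $\tilde O(\sqrt{nN})$. After multiplication by $\theta-\widehat\theta$, these go into $M$ and $R$, respectively.

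Combining the coordinates with weights $\widehat b=b+\tilde O(\delta_+)$ proves (A.4).

By (A.2), $|S_0|=\tilde O(\sqrt{nN})$. Also $S_0^\top Wv=\tilde O(\sqrt n)$ for every unit vector $v$ that depends only on $e$ and $\Delta$. Hence $S^\top WS-S_0^\top WS_0-n^2(g^\top b)^2\Delta_\Omega^\top W\Delta_\Omega$ is
$$\tilde O\big(n^{3/2}\delta_++nN\delta_++n^{2-c}\delta_+^2+n^{3/2}N^{1/2}\delta_+^2\big).$$
Removing the terms with $i=j$ adds an error $K_{h_n}(0)\sum(\widehat a_i^2-a_i^2)=\tilde O(nN\delta_+)$. Replacing $(h_n,J_n)$ by $(\widehat h,\widehat J)$ changes the kernel weights by $\tilde O(\delta_+)$, and the denominator by the same relative amount. On the scale of the numerator this costs $\tilde O\{\delta_+(nN+n^2\delta_+^2)\}$.

Finally, $n\sqrt N+n^2\delta_+^2\ge n^{3/2}N^{1/4}\delta_+$. By (A.1), every error above is $O_P\{n^{-c'}(n\sqrt N+n^2\delta_+^2)\}$. Dividing by $\sqrt2\,nJ_n\|K_{h_n}\|$ completes the proof. ∎

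**Lemma A.4.** *Under $\mathcal H_0$, $P(T_n^*=\infty)\to0$. For stationary ergodic errors and any $c_0>0$, there is $c>0$ such that $P(T_n^*=\infty)\to1$ uniformly over those $\Delta\in\mathcal A_n(c_0\varrho_n)$ that violate (A.3).*

*Proof.* Let $Q(x)=n^{-1}\sum\{\arctan(e_i+\Delta(x))-\arctan e_i\}$. Apart from a term bounded by $C|\widehat\theta-\theta|$, the average at frequency $\omega$ in $S_n$ has conditional mean $Q_\omega$ and variance $O(1/n)$. Hence
$$\sqrt{S_n}=\|\Pi Q\|+O_P\{(B_n^d/n)^{1/2}\},$$
which proves the first claim.

Outside an event of vanishing probability, $T_n^*<\infty$ implies $\|\Pi Q\|\le2(B_n^d\log n/n)^{1/2}\le n^{-c}\delta$. By ergodicity, a positive fraction of the $e_i$ lie in a fixed bounded interval. Thus $Q\Delta\ge c_1\Delta^2$ for some $c_1>0$, and also $|Q|\le|\Delta|$. It follows that
$$c_1\delta^2\le\int Q\Delta\le\delta\,\|\Pi Q\|+\delta LB_n^{-s},$$
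so $\delta\le CB_n^{-s}$. Sobolev interpolation gives $\|\Delta\|_\infty\le C\delta^{1-d/(2s)}$, which is polynomially small.

Finally, $Q=\Delta\,n^{-1}\sum(1+e_i^2)^{-1}+O(\Delta^2)$. Therefore $\|\Pi\Delta\|\le C(\|\Pi Q\|+\|\Delta\|_\infty\delta)$, and (A.3) holds. ∎

The next lemma is the main tool for the lower bounds. Let $w$ be a nondecreasing Lipschitz function on $[0,1]$ with $\int w=0$. For a law $\Gamma$ of a pair $(V,V')$ with uniform marginals on $[0,1]$, put
$$\Gamma^\circ(x,y)=\Gamma(V\le x,V'\le y)-xy,\qquad r=\sup|\Gamma^\circ|,\qquad R=E_\Gamma\,w(V)w(V').$$

**Lemma A.5.** *Let $m\in\mathbb R^n$ satisfy $\max|m_i|\,\|w\|_\infty\le1/2$, and put $t(v)=\prod_i\{1+m_iw(v_i)\}$. Let $F=t\varphi^2$ be a probability density on $[0,1]^n$ with $\mathcal E=\int|\nabla\varphi|^2t<\infty$. For each $\Lambda>0$ there is a continuous $\tilde F\ge0$ with*
$$\int|F-\tilde F|\le2(\mathcal E/\Lambda)^{1/2},\qquad\int\tilde F\ge1-\mathcal E/\Lambda,$$
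*such that for all $\Gamma$ and all $\eta\in(0,1]$,*
$$E_{\Gamma^{\otimes n}}\tilde F(V)\tilde F(V')\le\exp\{R|m|^2+Cr(\eta|m|^2+\Lambda/\eta)\}.$$
*The constant $C$ depends only on $\|w\|_\infty$.*

*Proof.* First let $n=1$, and write $\nu$ for the probability measure $t(v)\,dv$. For absolutely continuous $f_1,f_2\ge0$, Hoeffding's covariance identity gives
$$E_\Gamma(tf_1)(V)(tf_2)(V')=\nu(f_1)\nu(f_2)+\iint\Gamma^\circ(x,y)\,(tf_1)'(x)\,(tf_2)'(y)\,dx\,dy.$$
Write $(tf)'=m\nu(f)w'+\{mw'(f-\nu(f))+tf'\}$. Since $|f-\nu(f)|\le\|f'\|_1$, the term in braces has $L_1$ norm at most $C\|f'\|_1$. Also $\iint\Gamma^\circ w'w'=R$. The expectation is therefore at most
$$(1+m^2R)\nu(f_1)\nu(f_2)+Cr\big\{|m|\nu(f_1)\|f_2'\|_1+|m|\nu(f_2)\|f_1'\|_1+\|f_1'\|_1\|f_2'\|_1\big\}.$$

Take $f_k=|\varphi_k|^2$, where $\varphi_k$ has values in a Euclidean space. Let $x_k$ and $y_k$ be the $L_2(\nu)$ norms of $\varphi_k$ and $\varphi_k'$. Then $\|f_k'\|_1\le4x_ky_k$. We use
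$$2|m|x_1^2x_2y_2\le\eta m^2x_1^2x_2^2+x_1^2y_2^2/\eta,\qquad2x_1y_1x_2y_2\le x_1^2y_2^2+y_1^2x_2^2,$$
together with $1+m^2R\ge1/2$. With $\lambda=C'r/\eta$ for a suitable $C'$, we obtain
$$E_\Gamma(t|\varphi_1|^2)(V)(t|\varphi_2|^2)(V')\le(1+m^2R+Cr\eta m^2)(x_1^2+\lambda y_1^2)(x_2^2+\lambda y_2^2).\tag{A.5}$$

For general $n$, let $\nu_i$ be the measure $\{1+m_iw(v)\}\,dv$. The form $\int\varphi'^2d\nu_i$ has an orthonormal eigenbasis in $L_2(\nu_i)$, with eigenvalues $0=\mu_{i0}<\mu_{i1}\le\cdots\to\infty$. Expand $\varphi$ in products of these eigenfunctions, with coefficients $c_k$. Then $\sum c_k^2=1$ and $\mathcal E=\sum_kc_k^2\sum_i\mu_{ik_i}$.

Let $\tilde\varphi$ retain the finitely many terms with $\sum_i\mu_{ik_i}\le\Lambda$, and put $\tilde F=t\tilde\varphi^2$. Then $\int(\varphi-\tilde\varphi)^2t\le\mathcal E/\Lambda$, which gives the first two claims.

Now apply (A.5) to one coordinate at a time. After some coordinates have been integrated out, the bound is a product of two squared Euclidean norms, each of a vector-valued function of the remaining coordinates. Hence (A.5) applies again. After $n$ steps,
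$$E_{\Gamma^{\otimes n}}\tilde F(V)\tilde F(V')\le\prod_i(1+m_i^2R+Cr\eta m_i^2)\Big\{\sum_{k\text{ retained}}c_k^2\prod_i(1+\lambda\mu_{ik_i})\Big\}^2.$$
The expression in braces is at most $e^{\lambda\Lambda}$. ∎

**Lemma A.6.** *Fix $\varepsilon_0>0$. For all small $h$ there is a smooth random field $\xi$ on $\mathbb T$ with the following properties.*

*(a) For $X$ uniform, the law of $\xi(X)$ given $\xi$ is nonrandom and has mean zero. Its quantile function $w$ is bounded and Lipschitz, uniformly in $h$.*

*(b) We have $\|\xi\|\ge1$ and $E|\int\xi\dot m|^2=O(h^d)$. With probability $1-O(h^d)$, $\sum|h\omega|^{2s}\xi_\omega^2\le d/(4s+d)$.*

*(c) Let $V(x)$ be the randomized probability integral transform of $\xi(x)$ under the law in (a). Let $V'(x)$ be an independent copy, built from a field $\xi'$. Let $\Gamma$ be the law of $(V(X),V'(X))$ given $(\xi,\xi')$. Then $P(r>th^{d/2})\le2e^{-t^2/C}$ for all $t>0$.*

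*(d) For this $\Gamma$, $ER=0$, and for every $t$,*
$$\limsup_{h\to0}E\exp(th^{-d/2}R)\le\exp\{t^2(I_2/I_1^2+\varepsilon_0)/2\}.$$

*Proof.* **Construction.** Direct integration gives $I_2/I_1=4s/(4s+d)$. Thus $(1-|t|^{2s})_+/I_1$ has integral 1 and $2s$th moment $d/(4s+d)$. After a slight contraction and rescaling, we obtain a function $S$ with
$$\int S>1,\qquad\int|t|^{2s}S<\frac d{4s+d},\qquad\int S^2<\frac{I_2}{I_1^2}+\varepsilon_0.\tag{A.6}$$
Approximate $\mathrm i\operatorname{sign}(t_1)\sqrt S$ by a smooth, odd, purely imaginary function of compact support. Take the inverse Fourier transform and cut it off smoothly. This gives a real odd $\zeta\in C_c^\infty$ such that $|\widehat\zeta|^2$ satisfies (A.6).

Let $\zeta$ be supported in a centered cube of side $M$. Choose $\tau_1\le(2M)^{-d}/16$ and put $\zeta_1=\zeta/\sqrt{\tau_1}$. Let $\zeta_2(x)=\zeta_{21}(x_1)\zeta_{22}(x_2,\dots,x_d)$ be smooth and supported in the same cube. Here $\zeta_{21}$ is odd with the same range as $\zeta_1$, and $0\le\zeta_{22}\le1$ equals one near the origin. Choose $\tau_2\in(0,\tau_1]$ so small that $\tau_1|\widehat\zeta_1|^2+\tau_2|\widehat\zeta_2|^2$ still satisfies (A.6), and call this function $S$ from now on.

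Take $K_k=\lfloor\tau_kh^{-d}\rfloor$ bumps of type $k=1,2$, and let $K=K_1+K_2$. Draw their centers $Z_1,\dots,Z_K$ uniformly, conditionally on the cubes of side $Mh$ around them being disjoint. With independent random signs $\epsilon_j$, put
$$\xi(x)=\sum_{j=1}^K\epsilon_j\zeta_{k(j)}\{(x-Z_j)/h\}.$$
The law of this field is invariant under translations.

**Part (a).** The supports are disjoint, and $\pm\zeta_k$ have the same distribution of values. So the law of $\xi(X)$ is fixed and symmetric. Because $\zeta_{21}$ is Lipschitz, the bumps of type 2 give every subinterval of the range a probability at least $c$ times its length. Hence $w$ is Lipschitz.

**Part (b).** The norm $\|\xi\|^2$ is nonrandom and tends to $\int S>1$. The complex Fourier coefficients of $\xi$ are uncorrelated, with variances
$$\sum_kK_kh^{2d}|\widehat\zeta_k(h\omega)|^2\sim h^dS(h\omega).$$
This gives the bound on $\int\xi\dot m$.

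Given the centers, $\sum|h\omega|^{2s}\xi_\omega^2$ is a quadratic form in the signs. Its trace is nonrandom and tends to $\int|t|^{2s}S$. For an integer $k\ge s$ we have $|h\omega|^{2s}\le1+|h\omega|^{2k}$. Since the supports are disjoint, the matrix of the form therefore has operator norm $O(h^d)$. The variance is $O(Kh^{2d})=O(h^d)$, and Chebyshev's inequality applies.

**Concentration.** Suppose that a function of $(\xi,\xi')$ changes by at most $jc_*$ when $j$ bumps are altered. We claim that it is sub-Gaussian about its mean, with scale $Cc_*\sqrt K$. We use a Dobrushin-type coupling (cf. Külske 2003).

Condition on the first $j$ bumps of one field in two ways that differ only in bump $j$. Run stationary Gibbs samplers for the $k=K-j$ remaining centers under both conditions. At each step, update the same randomly chosen center under a maximal coupling.

The allowed region for a center has volume at least $7/8$, and each other center excludes a volume at most $1/(8K)$. If $D$ of the free centers currently disagree, the update therefore disagrees with probability at most $(D+1)/(2K)$. Thus
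$$ED_{\rm new}\le\Big(1-\frac1k\Big)ED+\frac{ED+1}{2k},$$
and $\limsup ED\le1$. The two conditional means differ by at most $2c_*$. Azuma's inequality proves the claim.

**Part (c).** Let $p_a(x)=P\{V(x)\le a\mid\xi\}$, which is a fixed function of $\xi(x)$. Define $p_b'$ likewise from $\xi'$. Then $\Gamma^\circ(a,b)=\int p_ap_b'-ab$. Translation invariance gives $Ep_a(x)=a$ for every $x$, so $E\Gamma^\circ=0$.

The integral of $|p_a-p_{a_1}|$ over $\mathbb T$ is $|a-a_1|$. Bumps of the same type contribute equally to it. The integrand is constant off the bump cubes, on a set of volume at least $1/2$. Hence its integral over any cube of side $Mh$ is at most $Ch^d|a-a_1|$.

It follows that $\Gamma^\circ(a,b)-\Gamma^\circ(a_1,b_1)$ satisfies the concentration claim with $c_*=Ch^d(|a-a_1|+|b-b_1|)$. Since $\Gamma^\circ(0,0)=0$, the chaining bound for processes with sub-Gaussian increments (van der Vaart and Wellner 1996, thm. 2.2.4) gives (c).

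**Part (d).** We have $R=\int\xi\xi'=\sum_j\epsilon_jR_j$, where $|R_j|\le Ch^d$ and $R_j$ does not involve the signs of $\xi$. Thus $ER=0$ and
$$Ee^{tR}\le E\exp\Big(t^2\sum R_j^2/2\Big).$$
The variable $h^{-d}\sum R_j^2$ is bounded, and it concentrates with $c_*=Ch^d$. Its mean is $h^{-d}ER^2$, which tends to $\int S^2$. ∎

### A.3 Proof of Theorem 1

Under $\mathcal H_0$, Lemmas A.3 and A.4 give $T_n^*=Z_n+o_P(1)$. By Lemma A.2, along any sequence of error vectors, every subsequential limit of $Z_n$ is centered normal with variance at most one. Since $z_\alpha>0$, part (a) follows.

If $J<\infty$, Lemma A.1 shows that the limiting variance is one. A vanishing perturbation changes $J_n$ and $b^\top Gb$ by only $\tilde O(\varrho_n)$. This proves the null statements in (b).

For power, Lemma A.4 lets us assume (A.3). We have
$$\sum k_\omega(h_n)\Delta_\omega^2\ge\delta^2-L^2h_n^{2s},\qquad\|K_{h_n}\|^2\sim I_2h_n^{-d}.$$
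If $J<\infty$ and $\delta\ge\rho(J)$, the remainder in Lemma A.3 is therefore $o_P(1+\mu_n)$. By (2),
$$\mu_n\ge\{1+o_P(1)\}\frac{nJ(4s/d)L^2h(J)^{2s+d/2}}{\sqrt{2I_2}}=A+o_P(1).$$
This proves (b).

If $J=\infty$ and $\delta\ge c\varrho_n$, then $h_n^s=o_P(\delta)$. Hence $\mu_n\ge c'J_n^{4s/(4s+d)}\to\infty$. The remainder is $o_P(\mu_n)$ and $Z_n$ is tight, which proves (c). ∎

### A.4 Proof of Theorem 2

Take $\theta=0$, $h=h(J)$ and $\rho=\rho(J)$. Then $\kappa=n\rho^2h^{d/2}$ does not depend on $n$, and (2) gives
$$A^2=J^2\kappa^2I_2/(2I_1^2).$$
Fix $\varepsilon_0>0$, take $\xi$ from Lemma A.6, and put $A_0^2=A^2+J^2\kappa^2\varepsilon_0/2$.

**Step 1: two laws with the same responses.** Let $P_1$ be the law of the data with $\Delta=\rho\xi$, averaged over $\xi$. By Lemma A.6(b), $\rho\xi\in\mathcal A_n(\rho)$ with probability tending to one. Let $P_0$ be the null law with errors $e_i+\rho w(V_i)$, where the $V_i$ are iid uniform. This is a vanishing perturbation.

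Let $\psi_i^*$ be the score shifted to time $i$, and let $\psi_{ni}=E(\psi_i^*\mid e_1,\dots,e_n)$. By (4), the $i$th distributional derivative of the law of $(e_1,\dots,e_n)$ is $-\psi_{ni}$ times that law. The law therefore has a density $f_e\in W^{1,1}$ with $\partial_if_e=-\psi_{ni}f_e$, and $\sqrt{f_e}\in W^{1,2}$.

Write $w(v)=(w(v_i))_{i\le n}$. By Lemma A.6(a), $Y$ has the same density
$$f_Y(y)=\int_{[0,1]^n}f_e\{y-\rho w(v)\}\,dv$$
under $P_0$ and $P_1$. Put $F_y(v)=f_e\{y-\rho w(v)\}/f_Y(y)$. The likelihood ratio is
$$L(x,y)=\frac{dP_1}{dP_0}(x,y)=E\,F_y\{V(x_1),\dots,V(x_n)\},$$
where the expectation is over $\xi$ and over independent randomizations at the $n$ points.

**Step 2: removing the leading term.** Fix $\varepsilon\in(0,1)$ and choose $\psi\in\mathcal C$ with $E(\psi-\psi^*)^2\le\varepsilon^4$. Let $\psi_i$ be its shift to time $i$. Set $\psi_i=0$ at the boundedly many $i$ for which it would involve a time outside $1,\dots,n$.

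Apply Lemma A.5 to $F_y$ with $m_i=\rho\psi_i(y)$. The function $\varphi=(F_y/t)^{1/2}$ satisfies
$$\partial_i\varphi=\frac\rho2\,\varphi\,w'(v_i)\Big[\psi_{ni}\{y-\rho w(v)\}-\frac{\psi_i(y)}{1+m_iw(v_i)}\Big].$$
The chain rule is valid for almost every $y$, because $(y,v)\mapsto(y-\rho w(v),v)$ is bi-Lipschitz.

Under the density $f_Y(y)F_y(v)$, the vector $y-\rho w(v)$ has the law of the errors. The last fraction equals $\psi_i\{y-\rho w(v)\}+O(\rho)$. By Jensen's inequality, $E(\psi_{ni}-\psi_i)^2\le\varepsilon^4$ away from the endpoints. Hence, for large $n$,
$$\int\mathcal E(y)f_Y(y)\,dy\le C\varepsilon^4n\rho^2,\tag{A.7}$$
where $C$ does not depend on $\varepsilon$.

Take $\Lambda=\varepsilon^2n\rho^2$ and $\eta=\varepsilon$. Define $\tilde L(\cdot,y)$ like $L(\cdot,y)$, with $\tilde F_y$ in place of $F_y$. For each $\xi$, the $V(X_i)$ are exactly iid uniform. Thus
$$\int|L-\tilde L|\,dx\le2\{\mathcal E(y)/\Lambda\}^{1/2},$$
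and by (A.7) the right side has mean at most $C\varepsilon$.

**Step 3: the second moment.** Let $\mathcal Y=\{y:|m|^2\le n\rho^2(\sqrt J+2\varepsilon)^2\}$. Since $\psi$ is bounded and Lipschitz, the ergodic theorem gives $P(Y\in\mathcal Y)\to1$. For $y\in\mathcal Y$, Lemma A.5 gives
$$\int\tilde L(x,y)^2dx=E\,E_{\Gamma^{\otimes n}}\tilde F_y(V)\tilde F_y(V')\le E\exp\{R|m|^2+C\varepsilon h^{-d/2}r\}.$$
Apply Hölder's inequality with exponents $1/(1-\sqrt\varepsilon)$ and $1/\sqrt\varepsilon$. Because $ER=0$, the function $Ee^{tR}$ increases for $t\ge0$. By Lemma A.6(c) and (d), the supremum of the bound over $\mathcal Y$ has upper limit at most $e^{A_0^2}+o(1)$, where $o(1)$ refers to $\varepsilon\to0$.

Let $\Theta_n$ be any uniformly bounded nonnegative statistics. For $y\in\mathcal Y$, use
$$2\int\Theta_nL\,dx\le\int\tilde L^2dx+\int\Theta_n^2\,dx+4\|\Theta_n\|_\infty\{\mathcal E(y)/\Lambda\}^{1/2}.$$
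Integrate over $y$, let $n\to\infty$, and then let $\varepsilon\to0$. This gives
$$\limsup_n\,(2E_1\Theta_n-E_0\Theta_n^2)\le e^{A_0^2}.\tag{A.8}$$

**Step 4: from the second moment to power.** Compute $T_n^*$ with $\theta=0$ known, so that Assumption A.2 is not needed. Let $\ell(t)=\min(e^{At-A^2/2},B)$ for a constant $B$, and let $Z$ be standard normal. Theorem 1(b) gives
$$E_0\ell(T_n^*)^2\to E\ell(Z)^2,\qquad\liminf E_1\ell(T_n^*)\ge E\ell(Z+A).$$
Since $\ell\chi_n\le\{\ell-\ell(z_\alpha)\}_++\ell(z_\alpha)\chi_n$, stability gives
$$\limsup E_0\{\ell(T_n^*)\chi_n\}\le E\{\ell(Z)1(Z>z_\alpha)\}\le\Phi(A-z_\alpha)=\beta.$$

Apply (A.8) to $\Theta_n=\ell(T_n^*)+\tau\chi_n$ with $\tau>0$. As $B\to\infty$, both $E\ell(Z+A)$ and $E\ell(Z)^2$ tend to $e^{A^2}$. We obtain
$$\limsup E_1\chi_n\le\beta+\frac\tau2+\frac{e^{A_0^2}-e^{A^2}}{2\tau}.$$
The minimum power over $\mathcal A_n(\rho)$ is at most $E_1\chi_n+o(1)$. Let $\varepsilon_0\to0$ and then $\tau\to0$. ∎

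### A.5 Proofs of Theorem 3 and Proposition 1

For Theorem 3, define $h$ by $\rho^2=(1+4s/d)L^2h^{2s}$, and repeat Step 1 with $\varepsilon_0=1$. The random alternative misses $\mathcal A_n(\rho)$ with probability $O(h^d)$. Put $x=\rho^2\mathcal Jh^{d/2}$. We may assume that $x\le1$.

Apply Lemma A.5 with $m=0$, $\eta=1$ and $\Lambda=\sqrt x\,h^{-d/2}$. As in Step 2, $\mathcal E(y)$ has mean at most $C\rho^2\mathcal J$, so $\mathcal E(y)/\Lambda$ has mean at most $C\sqrt x$. By Lemma A.6(c),
$$\int(\tilde L-1)^2dx_1\cdots dx_n\le Ee^{Cr\Lambda}-1+2\mathcal E(y)/\Lambda\le C\sqrt x+2\mathcal E(y)/\Lambda.$$
Hence $E_0|L-1|\le Cx^{1/4}$, which proves the theorem.

For Proposition 1, the Beta$(a,a)$ density has finite Fisher information when $a>2$. Reject if some $Y_i\notin[0,1]$. This test has size zero. Under the alternative, each observation falls outside $[0,1]$ independently, with probability at least $c\int|\Delta|^a\ge c\rho_n^a$. ∎

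### A.6 Proof of Theorem 4

Put $N=(L/\rho)^{d/s}$. The diagonal blocks of the inverse of a positive definite matrix dominate the inverses of its diagonal blocks. Thus $D_{n+n'}\ge D_n+D_{n'}$. It therefore suffices to prove (a) when $\min(n,D_n^2)/N$ is small, and (b) when $\min(k,D_k^2)/N$ is large, where $k=\lfloor n/4\rfloor$.

**Part (a).** The class contains a single smooth bump supported on a set of volume $O(1/N)$. If $n/N$ is small, the design misses it with probability close to one.

Otherwise $D_n^2/N$ is small. Let $\Omega=\{0<|\omega|\le(L/2\rho)^{1/s}\}$ and $M=|\Omega|\asymp N$. Draw $\Delta_\omega$ independently from $N(0,2\rho^2/M)$ for $\omega\in\Omega$, and set the other coefficients to zero. With probability $1-O(1/N)$ we have $\rho\le\|\Delta\|\le2\rho$, and then $\Delta\in\mathcal A_n(\rho)$.

Given $X$, the vector $Y$ is $N\{0,\Sigma_n+2\rho^2(I+U)\}$. The matrix $U$ has zero diagonal, and its entries above the diagonal are centered and uncorrelated with variance $1/M$. Compare this with the null law $N(0,\Sigma_n+2\rho^2I)$.

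Put $B=2\rho^2(\Sigma_n+2\rho^2I)^{-1}$. By the Gaussian Kullback–Leibler formula and Pinsker's inequality, the conditional total variation distance is at most $2\|B^{1/2}UB^{1/2}\|_F$. Finally,
$$E\|B^{1/2}UB^{1/2}\|_F^2=\frac1M\sum_{i\ne j}(B_{ii}B_{jj}+B_{ij}^2)\le\frac{8D_n^2}M.$$
So the minimum power is close to $\alpha$ or below it.

**Part (b).** Let $\Omega=\{0<|\omega|\le(2L/\rho)^{1/s}\}$, $M=|\Omega|$, and $D=D_k$. Define $H(x)$ and $\Delta_\Omega$ from this $\Omega$. Then $|\Delta_\Omega|^2\ge3\delta^2/4$.

Embed $\rho^2(\rho^2I+\Sigma_k)^{-1}$ in a $2k\times2k$ zero matrix at $k$ consecutive diagonal positions, and let $B$ be the average of these embeddings. By convexity and stationarity,
$$\operatorname{tr}B=D,\qquad B_{ii}\le D/k,\qquad\|B\|_F^2\le D,\qquad E|Be|^2\le\rho^2D.$$

On two disjoint stretches $j=1,2$ of $2k$ consecutive observations, form $a^{(j)}=BY^{(j)}$ and $S^{(j)}=\sum_ia_i^{(j)}H(X_i^{(j)})$. Reject if
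$$S^{(1)\top}S^{(2)}>(M/\alpha)^{1/2}|a^{(1)}||a^{(2)}|.$$
Under $\mathcal H_0$, given $Y$, the left side has second moment $M|a^{(1)}|^2|a^{(2)}|^2$. The level is therefore $\alpha$ for every error law.

Under the alternative, given $e$, the two vectors $S^{(j)}$ are independent with mean $D\Delta_\Omega$. Each equals its mean plus $S'+S''$, where
$$S'=\sum_i(Be)_iH(X_i)+\sum_{i\ne l}B_{il}\Delta(X_l)H(X_i),\qquad S''=\sum_iB_{ii}\{\Delta(X_i)H(X_i)-\Delta_\Omega\}.$$
By orthogonality, $\operatorname{cov}(S'\mid e)\preceq(|Be|^2+2D\delta^2)I$ and $E|S''|^2\le D^2M\delta^2/k$. The conditional covariance $C_j$ of $S^{(j)}$ thus satisfies
$$E\|C_j\|_F\le C(\sqrt M/D+M/k)D^2\delta^2.$$

The statistic has conditional mean at least $3D^2\delta^2/4$. Its conditional variance is
$$\operatorname{tr}(C_1C_2)+D^2\Delta_\Omega^\top(C_1+C_2)\Delta_\Omega.$$
The threshold has expectation at most $C\sqrt MD\delta^2$, because $E|a^{(j)}|^2\le2D\delta^2$. When $\sqrt M/D$ and $M/k$ are small enough, the Markov and Chebyshev inequalities give power at least $\beta$. ∎
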